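\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\ellhat}{\widehat\ell}
\newcommand{\Lhat}{\widehat L}
\newcommand{\order}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathsf{Reg}}

\title{A Short Proof of Minimax-Optimal First-Order and\\
Best-of-Both-Worlds Regret in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
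We revisit the analysis of adaptive regret bounds for $K$-armed bandits.
\citet{zhang2026} proved that one parameter-free algorithm has regret
$\order(\sqrt{KL^\star}+K)$ against any adversary, where $L^\star$ is the
expected loss of the best arm, and regret
$\order(\sum_{i\ne i^\star}\frac{\log T}{\Delta_i})$ over $T$ i.i.d.\ rounds with
a unique best arm $i^\star$ and gaps $\Delta_i$. We give a short, self-contained
proof of both guarantees for the same algorithm, with explicit constants. The
proof tracks the minimum of a rational function of one variable and bounds its
change in a round by evaluating the function at a test point. One test point
gives the adversarial bound, and adding a second gives the stochastic bound. No
Bregman divergence, second-moment estimate, comparison of consecutive iterates,
or burn-in phase is needed. The proof also shows that the algorithm's fixed-point
step can be replaced by an explicit normalization.
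\end{abstract}

\section{Introduction}

This paper concerns two ways in which a multi-armed bandit algorithm can beat
the worst case. With $K$ arms and $T$ rounds, the minimax regret has order
$\sqrt{KT}$ \citep{auer2002,audibert2009}. A \emph{first-order} bound replaces
$T$ by the loss $L^\star$ of the best arm, and $\sqrt{KL^\star}$ is the best
possible rate of this kind \citep{gerchinovitz2016}. A
\emph{best-of-both-worlds} bound asks that the regret also become logarithmic
when the losses happen to be i.i.d.

\citet{zhang2026} recently obtained the optimal first-order rate and
logarithmic stochastic regret together. The algorithm is
follow-the-regularized-leader (FTRL) with Tsallis entropy, combined with implicit
exploration and a truncated sampling distribution. Its analysis starts from the
penalty--stability decomposition of FTRL, with two bounds on a Bregman stability
term (Lemma~A.1 there). For the stochastic guarantee it also needs multiplicative
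stability of consecutive iterates (Lemma~B.1), a cancellation between the bias
and the second moment of the estimator (Lemma~4.2), and a separate treatment of
early rounds. Each of these three lemmas splits into cases according to the
relative sizes of the FTRL weights. This raises a question:
\begin{center}
\emph{Do both guarantees follow from one elementary inequality?}
\end{center}

We show that they do. We write the FTRL potential as a minimum over the scalar
multiplier of the simplex constraint. The function being minimized is rational in
the loss estimates. It is also affine in the inverse squared learning rate, which
grows by exactly the observed loss. Inserting any candidate multiplier therefore
accounts for the new estimate and the new learning rate in one line of algebra,
in which the next iterate never appears (Lemma~\ref{lem:step}). In
Section~\ref{sec:first} we keep the old multiplier and obtain the first-order
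bound. In Section~\ref{sec:stoch} we shift the multiplier whenever the best arm
is played and obtain the logarithmic bound. We use no external regret bound, and
no case distinction on the sizes of the weights.

\subsection{Related work}

The algorithm and both theorems, apart from the explicit constants, are due to
\citet{zhang2026}, whose proof is the only earlier one we know of. Previous
explicit algorithms had logarithmic factors in the leading first-order term
\citep{allenberg2006,neu2015first,wei2018,pogodin2020}. \citet{bubeck2020}
avoided these factors non-constructively, given an upper bound on $L^\star$.
Fixed-point sampling has since been applied to feedback graphs, with bounds that
again carry logarithmic factors \citep{zhang2026graphs}. Discarding arms of small
weight goes back to \citet{allenberg2006}; see also \citet{lykouris2018}.
Implicit exploration is due to \citet{kocak2014}, and \citet{neu2015explore} used
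it to compare the learner's loss with the estimates on every sample path, as we
do.

The best-of-both-worlds problem was introduced by \citet{bubeck2012}. We use
several established ideas. Reasoning through the normalizing multiplier goes back
to \citet{audibert2009}. Our potential is the usual FTRL potential
\citep{abernethy2015,zimmert2021}, taken relative to the comparator and written
in Lagrange dual form. The self-bounding argument comes from \citet{wei2018} and
\citet{zimmert2021}. The latter also subtract a constant from the estimates to
remove the best arm's contribution. \citet{lee2025} give a short analysis of
Tsallis-INF that subtracts a constant only when the best arm is played, and we
follow this pattern with a different constant. Their argument uses unbiased
estimates and a deterministic learning rate, and gives no first-order bound. Our
contribution is to replace the penalty--stability decomposition by direct
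evaluation of the dual function.

\section{Preliminaries}

There are $K\ge2$ arms and $T>2$ rounds. Let $\F_{t-1}$ be the learner's history
before round $t$. In round $t$ the environment, which may be randomized and
adaptive, picks $\ell_t\in[0,1]^K$, and the learner picks an
$\F_{t-1}$-measurable distribution $q_t$. Given $\F_{t-1}$ and $\ell_t$, an arm
$I_t$ is drawn from $q_t$. The learner suffers and sees only
$h_t\triangleq\ell_{t,I_t}$. For $k\in[K]\triangleq\{1,\dots,K\}$, set
\[
 L_{T,k}\triangleq\E\Big[\sum_{t=1}^T\ell_{t,k}\Big],\qquad
 \Reg_{T,k}\triangleq\E\Big[\sum_{t=1}^Th_t\Big]-L_{T,k},
\]
and let $L^\star\triangleq\min_kL_{T,k}$ and $\Reg_T\triangleq\max_k\Reg_{T,k}$.

The environment is \emph{stochastic} if the vectors $\ell_t$ are i.i.d.\ and
their mean $\mu$ has a unique smallest coordinate $i^\star$. Dependence between
arms is allowed. With $\Delta_i\triangleq\mu_i-\mu_{i^\star}$, we then have
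\begin{equation}\label{eq:gap}
 \E\big[h_t\ind\{I_t=i\}\mid\F_{t-1}\big]=q_{t,i}\mu_i,\qquad
 \Reg_T=\E\Big[\sum_{t=1}^T\sum_{i\ne i^\star}q_{t,i}\Delta_i\Big].
\end{equation}

\paragraph{Notation.}
We write $\mathcal X$ for the probability simplex in $\mathbb R^K$, $\one$ for
the vector of ones, and $[z]_+$ for $\max\{z,0\}$. In computations within a
single round we drop the index $t$.

\section{Minimax Optimal First-Order Regret via a Scalar Potential}
\label{sec:first}

Section~\ref{sec:potential} recalls the algorithm and defines the potential.
Section~\ref{sec:step} bounds the change of the potential in one round, and
Section~\ref{sec:first-proof} sums this bound.

\subsection{From FTRL to a Function of One Variable}\label{sec:potential}

Algorithm~\ref{alg:main} is Algorithm~1 of \citet{zhang2026}, whose offset
$\rho_{t,i}$ is our $2a_{t,i}$. The number $Z_t$ exists by the intermediate value
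theorem.

\begin{algorithm2e}[ht]
\caption{Tsallis FTRL with fixed-point sampling (Zhang, 2026)}
\label{alg:main}
\DontPrintSemicolon
$\Lhat_0=0$ and $S_1=K$\;
\For{$t=1,2,\ldots$}{
 $\eta_t=S_t^{-1/2}$ and
 $x_t=\arg\min_{x\in\mathcal X}\big\{\ip{x}{\Lhat_{t-1}}
   -\frac{2}{\eta_t}\sum_i\sqrt{x_i}\big\}$\;
 $a_{t,i}=\eta_t\sqrt{x_{t,i}}$ for $i\in[K]$\;
 $q_{t,i}=[x_{t,i}/Z_t-4a_{t,i}]_+$ for $i\in[K]$, with $Z_t\in(0,1)$ chosen so
 that $\sum_iq_{t,i}=1$\;
 Play $I_t\sim q_t$ and receive $h_t=\ell_{t,I_t}$\;
 $\ellhat_{t,i}=h_t\ind\{I_t=i\}/(q_{t,i}+2a_{t,i})$ for $i\in[K]$\;
 $\Lhat_t=\Lhat_{t-1}+\ellhat_t$ and $S_{t+1}=S_t+h_t$\;
}
\end{algorithm2e}

In every round $x_i=Sa_i^2$, and Cauchy--Schwarz gives
$\sum_ia_i\le\eta\sqrt K\le1$. The sampling rule says that $x_i\le Z(q_i+4a_i)$,
with equality if $q_i>0$. Summing over $i$ gives $1\le5Z$. Since $Z\le1$, we
obtain the only three facts about sampling that we will use:
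\begin{equation}\label{eq:sampling}
 \text{(a) }\ x_i\le Zq_i+4a_i;\qquad
 \text{(b) }\ x_i\ge Z(q_i+4a_i)\ \text{ if }q_i>0;\qquad
 \text{(c) }\ Z\ge\tfrac15.
\end{equation}
The interval $[S_t-1,S_{t+1}-1]$ has length $h_t$ and lies in $[1,S_t]$, so
$h_tS_t^{-p}\le\int_{S_t-1}^{S_{t+1}-1}s^{-p}\,ds$ for $p>0$. Taking $p=\frac12$
and $p=1$ gives
\begin{equation}\label{eq:sums}
 \sum_{t=1}^T\eta_th_t\le2\sqrt{S_{T+1}},\qquad
 \sum_{t=1}^T\frac{h_t}{S_t}\le\log(1+T).
\end{equation}

Now fix a comparator $k\in[K]$. For $\lambda>-\min_i\Lhat_{t-1,i}$, define
\[
 F_t(\lambda)\triangleq\Lhat_{t-1,k}+\lambda
   +\sum_{i=1}^K\frac{S_t}{\Lhat_{t-1,i}+\lambda},
 \qquad\text{and let}\qquad P_t\triangleq\min_\lambda F_t(\lambda).
\]
The square root has infinite slope at zero, so $x_t$ has positive coordinates.
Its first-order condition provides a number $\lambda_t$ such that
\begin{equation}\label{eq:kkt}
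 \Lhat_{t-1,i}+\lambda_t=1/a_{t,i}\qquad\text{for all }i\in[K].
\end{equation}
The function $F_t$ is convex and $F_t'(\lambda_t)=1-\sum_ix_{t,i}=0$. Hence
$P_t=F_t(\lambda_t)=1/a_{t,k}+S_t\sum_ia_{t,i}$. Moreover,
\begin{equation}\label{eq:ends}
 P_1=2K,\qquad P_t\ge1/a_{t,k}+S_ta_{t,k}\ge2\sqrt{S_t},
\end{equation}
where the equality uses $a_{1,i}=1/K$ and the last inequality is AM--GM.

\subsection{Deriving the One-Round Inequality}\label{sec:step}

Because $P_{t+1}$ is a minimum, every admissible multiplier bounds it from above.

\begin{lemma}\label{lem:step}
Fix a round $t$. If $c\in\mathbb R$ and $v\triangleq\ellhat_t-c\one$ satisfy
$1+a_iv_i>0$ for all $i$, then
\begin{equation}\label{eq:step}
 P_{t+1}-P_t\le v_k+\sum_{i=1}^K\frac{ha_i-x_iv_i}{1+a_iv_i}.
\end{equation}
In particular, almost surely,
\begin{equation}\label{eq:unshifted}
 P_{t+1}-P_t\le\ellhat_k-Zh+h\sum_{i=1}^Ka_i.
\end{equation}
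\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:kkt}, $\Lhat_{t,i}+\lambda_t-c=1/a_i+v_i>0$ for all $i$.
Therefore
\[
 P_{t+1}-P_t\le F_{t+1}(\lambda_t-c)-F_t(\lambda_t)
 =v_k+\sum_{i=1}^K\Big(\frac{(S+h)a_i}{1+a_iv_i}-Sa_i\Big),
\]
which is Eq.~\eqref{eq:step} because $Sa_i^2=x_i$. Now take $c=0$. Each unplayed
arm $i$ contributes $ha_i$ to the sum in Eq.~\eqref{eq:step}. The played arm $j$
has $q_j>0$ almost surely, and contributes at most
\[
 ha_j-\frac{x_j\ellhat_j}{1+a_j\ellhat_j}
 =ha_j-\frac{x_jh}{q_j+2a_j+ha_j}\le ha_j-Zh,
\]
where the inequality uses $h\le1$ and Eq.~(\ref{eq:sampling}b).
\end{proof}

Summing Eq.~\eqref{eq:unshifted} gives the first-order guarantee, Theorem~3.1 of
\citet{zhang2026}.

\begin{theorem}\label{thm:first}
In every environment and for every $k\in[K]$, Algorithm~\ref{alg:main} satisfies
\[
 \Reg_{T,k}\le10\sqrt{KL_{T,k}}+105K.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:first}}\label{sec:first-proof}

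\begin{proof}
Summing Eq.~(\ref{eq:sampling}a) over $i$ gives $1-Z\le4\sum_ia_i$. Since
$\sum_ia_i\le\eta\sqrt K$, Eq.~\eqref{eq:unshifted} implies
\[
 h_t-\ellhat_{t,k}\le P_t-P_{t+1}+5\sqrt K\,\eta_th_t.
\]
By Eqs.~\eqref{eq:sums} and~\eqref{eq:ends}, it follows that almost surely
\[
 \sum_{t=1}^Th_t-\Lhat_{T,k}\le2K+10\sqrt{KS_{T+1}}.
\]
We have
$\E[\ellhat_{t,k}\mid\F_{t-1},\ell_t]=q_{t,k}\ell_{t,k}/(q_{t,k}+2a_{t,k})
\le\ell_{t,k}$. Taking expectations and using Jensen's inequality thus gives
\[
 \Reg_{T,k}\le2K+10\sqrt K\,y,\qquad\text{where}\quad
 y\triangleq\sqrt{\E[S_{T+1}]}=\sqrt{K+L_{T,k}+\Reg_{T,k}}.
\]
Equivalently, $(y-5\sqrt K)^2\le L_{T,k}+28K$. Hence
$y\le\sqrt{L_{T,k}}+10.3\sqrt K$, and substituting this into the last display
proves the theorem.
\end{proof}

\section{Logarithmic Regret from the Same Potential}\label{sec:stoch}

We turn to the stochastic guarantee, Theorem~4.1 of \citet{zhang2026}.

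\begin{theorem}\label{thm:stoch}
In the stochastic environment, Algorithm~\ref{alg:main} satisfies
\[
 \Reg_T\le20K+320\sum_{i\ne i^\star}\frac{\log(1+T)}{\Delta_i}
 =\order\Big(\sum_{i\ne i^\star}\frac{\log T}{\Delta_i}\Big).
\]
\end{theorem}

Throughout this section the comparator is $k=i^\star$, and
$m_t\triangleq\E[h_t\mid\F_{t-1}]=\ip{q_t}{\mu}\in[\mu_k,1]$. Each $P_t$ is
integrable, since $0\le P_{t+1}\le P_t+\ellhat_{t,k}+1$ by
Eq.~\eqref{eq:unshifted}. The theorem follows from a bound on the drift of the
potential.

\begin{lemma}\label{lem:drift}
In the stochastic environment, every round $t$ satisfies
\[
 \E[P_{t+1}-P_t\mid\F_{t-1}]
 \le\eta_tm_t+\sum_{i\ne k}\big(6m_ta_{t,i}-Z_tq_{t,i}\Delta_i\big).
\]
\end{lemma}

We deduce the theorem now and prove the lemma in Section~\ref{sec:drift}.

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Half of each negative term in Lemma~\ref{lem:drift} is used to control the
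corresponding positive term:
\[
 6ma_i-\tfrac12Zq_i\Delta_i
 \le m\big(6a_i-\tfrac12Zq_i\Delta_i\big)
 \le m\big(8a_i-\tfrac12\Delta_iSa_i^2\big)
 \le\frac{32m}{\Delta_iS}.
\]
The first inequality uses $m\le1$. The second uses $Zq_i\ge Sa_i^2-4a_i$ from
Eq.~(\ref{eq:sampling}a), together with $\Delta_i\le1$. The third maximizes a
quadratic in $a_i$. The other half is at least $q_i\Delta_i/10$ by
Eq.~(\ref{eq:sampling}c). Writing $H\triangleq\sum_{i\ne k}1/\Delta_i$, we get
\[
 \frac1{10}\sum_{i\ne k}q_{t,i}\Delta_i
 \le\E\Big[P_t-P_{t+1}+\eta_th_t+32H\frac{h_t}{S_t}\;\Big|\;\F_{t-1}\Big].
\]
Sum over $t$ and take expectations. Eqs.~\eqref{eq:gap}, \eqref{eq:sums},
and~\eqref{eq:ends} give
\[
 \frac{\Reg_T}{10}
 \le\E\Big[P_1-P_{T+1}+2\sqrt{S_{T+1}}\Big]+32H\log(1+T)
 \le2K+32H\log(1+T).
\]
The $\order(\cdot)$ form follows from $K\le2(K-1)\le2H$ and $T>2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{sec:drift}

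\begin{proof}
Let $A\triangleq\sum_{i\ne k}a_i$ and $w\triangleq\sum_{i\ne k}x_i=1-x_k$. If
$I_t\ne k$, then $\ellhat_k=0$, so Eq.~\eqref{eq:unshifted} and $a_k\le\eta$ give
\begin{equation}\label{eq:other}
 P_{t+1}-P_t\le h(\eta+2A)-Zh.
\end{equation}

If $I_t=k$, let $b\triangleq a_k\ellhat_k=ha_k/(q_k+2a_k)\le\frac12$. We apply
Eq.~\eqref{eq:step} with $c=x_k\ellhat_k$, so that $v_k=w\ellhat_k$ and
$v_i=-x_k\ellhat_k$ for $i\ne k$. The denominator of arm $k$ is $1+wb$. Every
other denominator is at least $1-b\ge\frac12$, because
$a_ix_k\le\eta\sqrt{x_k}=a_k$. Consequently,
\[
 P_{t+1}-P_t\le h(\eta+2A)
 +w\ellhat_k\Big(1-\frac{x_k}{1+wb}+\frac{x_k}{1-b}\Big).
\]
Since $1-\frac{x_k}{1+wb}=\frac{w(1+b)}{1+wb}\le\frac{w}{1-b}$ and $w+x_k=1$, the
last parenthesis is at most $\frac1{1-b}$. Also,
$\frac{\ellhat_k}{1-b}=\frac{h}{q_k+2a_k-ha_k}\le\frac h{q_k}$. Thus
\begin{equation}\label{eq:best}
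 P_{t+1}-P_t\le h(\eta+2A)+\frac{wh}{q_k}.
\end{equation}

Averaging Eqs.~\eqref{eq:other} and~\eqref{eq:best} by means of
Eq.~\eqref{eq:gap} yields
\[
 \E[P_{t+1}-P_t\mid\F_{t-1}]
 \le m(\eta+2A)+\sum_{i\ne k}\big(x_i\mu_k-Zq_i\mu_i\big).
\]
(If $q_k=0$, only Eq.~\eqref{eq:other} occurs, and the bound holds because
$x_i\mu_k\ge0$.) Finally, Eq.~(\ref{eq:sampling}a) and $\mu_k\le m$ give
$x_i\mu_k-Zq_i\mu_i\le4ma_i-Zq_i\Delta_i$, which proves the lemma.
\end{proof}

\begin{remark}[The fixed point can be removed]\label{rem:explicit}
Modify Algorithm~\ref{alg:main} by starting from $S_1=25K$ and setting
\[
 Z=\sum_{j=1}^K[x_j-4a_j]_+,\qquad q_i=[x_i-4a_i]_+/Z.
\]
Now $\sum_ia_i\le\frac15$, so $\frac15\le Z\le1$ and all of
Eq.~\eqref{eq:sampling} holds. The proofs above apply with $S_1=25K$ and
$P_1=10K$. Both theorems therefore hold for this rule, with the additive terms
$105K$ and $20K$ replaced by $138K$ and $100K$.
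\end{remark}

\section{Conclusion}

Both guarantees of \citet{zhang2026} follow from Eq.~\eqref{eq:step}, which
evaluates a one-variable dual function at a test point. The choice $c=0$ gives
the optimal first-order bound. Using $c=\ip{x_t}{\ellhat_t}$ instead on the
rounds where the best arm is played gives logarithmic stochastic regret. The
argument depends on the sampling rule only through Eq.~\eqref{eq:sampling}. It
would be interesting to know whether test points shorten the analysis as much for
decision sets with several constraints, where the multiplier is a vector.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI model. The proofs have not
been refereed or formally verified.

\end{document}
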